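# A Sharp Network Growth Threshold for the Mean-Field Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning in the mean-field linear quadratic regulator (LQR) passes policy parameters along a sparse network, yet lets every agent read the mean state instantly. We ask what is lost when the mean state must travel over the same network, one hop per time step. Let $\rho$ be the growth rate of the mean state under the optimal local feedback alone, let $\gamma\in(0,1]$ be the discount factor, and suppose $\gamma\rho^2>1$. On the best network of $n$ agents with degrees at most $g+1$, the least loss per agent is, up to logarithmic factors,

$$n^{-\beta},\qquad \beta=1-\frac{\log(\gamma\rho^2)}{\log\max\{g,\rho^2\}}.$$

There is thus a threshold at $g=\rho^2$. Above it, a linear gossip controller with messages of $O(\log n)$ numbers attains the optimal exponent on every Ramanujan graph. Below it, and on all circles and grids, the network improves on silence by at most a constant factor. The lower bounds hold for all nonlinear, randomized and asymmetric policies with messages of unlimited size.

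**Keywords:** Mean-Field Control, Decentralized Control, Communication Networks, Lower Bounds

## 1. Introduction

Large teams of exchangeable agents are tractable because one statistic summarizes their interaction. In the linear quadratic case, an agent that knows its own state and the empirical mean state can play its part of the centralized optimum (Arabneydi and Mahajan, 2016). Liu et al. (2020) build on this fact to remove the central controller from policy gradient learning. Their agents exchange parameters only with neighbors, and their experiments compare complete, random, grid and circle networks.

**Motivation of networked mean-field information.** In that model each agent still observes the exact, current mean of all $n$ states. If the network is the only means of communication, this mean has to be assembled hop by hop while the system keeps moving. Waiting longer gives an agent more samples, but older ones. Which networks deliver the mean state well enough to control it, and at what cost?

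Our contributions are as follows. (1) We determine the optimal exponent of the loss for every degree bound, under both discounted and average cost. (2) We give a gossip controller that attains this exponent above the threshold $g=\rho^2$. (3) We prove that below the threshold communication is worth only a constant factor, and that linear time-invariant protocols then have an average-cost loss that does not vanish. (4) For average cost on vertex-transitive networks of any degree, we characterize when the loss is polynomially small.

**Related Work.** Policies that replace the mean by a deterministic prediction are asymptotically optimal under stability assumptions (Huang et al., 2012; Arabneydi and Mahajan, 2016). Wang et al. (2020) assume the continuous-time analogue of $\gamma\rho^2<1$ and show that their control law needs it. We work on the other side of that condition, where the network matters. Yardim et al. (2024) use exponential amplification of $n^{-1/2}$ fluctuations to obtain a discount-dependent lower bound. Their bound concerns the equilibrium policy of one finite-state game without communication.

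Benjamin and Abate (2025) study networked learning and estimation in mean-field control. Zhang and Caines (2026) use expanders as the interaction graph, whereas our graph carries only messages. Trade-offs between instability and connectivity are known for particular classes of linear estimators and consensus protocols (Khan et al., 2010; You and Xie, 2011). We know of no earlier network-dependent lower bound for this model that covers all policies. The difficulty is that agents can also signal through the plant, so linear policies need not be optimal (Witsenhausen, 1968). Our threshold has the same form as the condition of Kesten and Stigum (1966) for branching processes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_Q^2=x^\top Qx$. A bar over an agent-indexed variable denotes its average over agents. Positive constants $c,C$ may depend on the model data, on $\gamma$, and on the growth parameters $b_0,g$ below. They never depend on $n$, the particular graph or the policy. All statements are for sufficiently large $n$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$.

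## 2. Problem Formulation

Agent $i\in\{1,\dots,n\}$ has state $x^i_t\in\mathbb R^d$ and control $u^i_t\in\mathbb R^m$. As in Liu et al. (2020), the dynamics and the cost per agent are

$$x^i_{t+1}=Ax^i_t+Bu^i_t+\bar A\bar x_t+w^i_t,\qquad 
\ell_t=\frac1n\sum_i\big(|x^i_t|_Q^2+|u^i_t|_R^2\big)+|\bar x_t|^2_{\bar Q}. \tag{2.1}$$

The noises $w^i_t\sim N(0,I_d)$ and the initial states are independent. The initial states have a fixed centered law with finite variance. We assume that $Q,R\succ0$, that $\bar Q\succeq0$, and that $(A,B)$ and $(A+\bar A,B)$ are controllable.

For a nonnegative process $a$, put

$$\langle a\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb Ea_t\quad(\gamma<1),\qquad 
\langle a\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ea_t\quad(\gamma=1).$$

The objective is $J=\langle\ell\rangle$. Its minimum under full state information is $J^*$.

Let $\mathcal G$ be an undirected graph on the agents. A policy is *admissible* if each $u^i_t$ is a Borel function of an independent shared random seed and of

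$$\{x^j_s:\ s+\operatorname{dist}(i,j)\le t\}. \tag{2.2}$$

This covers every protocol in which neighbors exchange arbitrary messages once per step. The model and the graph are known, and costs are not observed during execution. The *loss of the network* is

$$\Delta(\mathcal G)=\inf_{\text{admissible}}J-J^*.$$

An admissible policy is *linear time-invariant* (LTI) if $u^i_t=\sum_j\sum_{r=\operatorname{dist}(i,j)}^tK^{ij}_rx^j_{t-r}$ for deterministic matrices $K_r^{ij}$. Linear feedback from a dynamic average consensus estimate is an example.

## 3. The Approach and Algorithm

Let $M$ and $N$ be the optimal $\gamma$-discounted LQR gains for $(A,B,Q,R)$ and $(A+\bar A,B,Q+\bar Q,R)$. The full-information optimum is $u^i=M(x^i-\bar x)+N\bar x$. Define

$$L=N-M,\qquad F=A+BM,\qquad \Lambda=F+\bar A,\qquad \bar F=\Lambda+BL .$$

Both $\sqrt\gamma F$ and $\sqrt\gamma\bar F$ have spectral radius less than one. Let $\rho$ be the spectral radius of $\Lambda$.

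Set $v^i_t=u^i_t-Mx^i_t$ and $z^i_t=x^i_{t+1}-Ax^i_t-Bu^i_t$. Agent $i$ knows $z^i_t$ at time $t+1$, and

$$x^i_{t+1}=Fx^i_t+Bv^i_t+z^i_t,\qquad z^i_t=\bar A\bar x_t+w^i_t,\qquad 
\bar x_{t+1}=\Lambda\bar x_t+B\bar v_t+\bar w_t. \tag{3.1}$$

**Communication Structure.** Let $b(r)$ be the largest number of vertices in a ball of radius $r$ in $\mathcal G$. Heuristically, averaging $z$ over such a ball gives a measurement with variance $1/b(r)$ that is $r$ steps old. Extrapolating it to the present multiplies the variance by $\rho^{2r}$. The network should therefore help when $b(r)$ outgrows $\rho^{2r}$.

### 3.1 The Predictive Gossip Algorithm

Fix $g>1$. Let $W$ be a symmetric matrix with $W_{ij}=0$ whenever $\operatorname{dist}(i,j)>1$, and suppose

$$W\mathbf 1=\mathbf 1,\qquad \|W-\mathbf 1\mathbf 1^\top/n\|\le \frac{2\sqrt g}{g+1}. \tag{3.2}$$

We call a $(g+1)$-regular graph *Ramanujan* if its adjacency matrix divided by $g+1$ satisfies (3.2). This convention excludes bipartite graphs.

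Put $D=\lceil\log_g n\rceil$. For $\zeta=(a,e_1,\dots,e_D)\in\mathbb R^{(D+1)d}$ and $z\in\mathbb R^d$, define linear maps

$$\mathsf C\zeta=L\Big(a-\sum_{k=1}^D\Lambda^{k-1}e_k\Big),\qquad 
\mathsf A\zeta=(Fa+B\mathsf C\zeta,\,-\bar Aa,\,e_1,\dots,e_{D-1}),\qquad 
\mathsf Bz=(z,z,0,\dots,0).$$

> **Algorithm 1: Predictive Gossip, at agent $i$**
>
> **Initialization:** $\zeta^i_0=\chi^i_0=\mathsf Bx^i_0$.
>
> **For** $t=0,1,\dots$
>
> 1. Apply $u^i_t=Mx^i_t+\mathsf C\zeta^i_t$ and send $\zeta^i_t$ to the neighbors.
> 2. Observe $x^i_{t+1}$ and compute $z^i_t$.
> 3. Update
> $$\zeta^i_{t+1}=\mathsf A\Big[\big(1+\tfrac1g\big)\sum_jW_{ij}\zeta^j_t-\tfrac1g\chi^i_t\Big]+\mathsf Bz^i_t,\qquad \chi^i_{t+1}=\mathsf A\zeta^i_t+\mathsf Bz^i_t .$$

The algorithm is LTI, and its memory and messages consist of $O(\log n)$ real numbers. It combines predictor feedback for delayed systems (Kleinman, 1969) with second-order diffusion (Muthukrishnan et al., 1998). The predictor deliberately ignores the last $D$ disturbances, so the agents act only on information that has already mixed.

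### 3.2 The Pulse Policy

On slowly growing networks we correct the mean only occasionally. The use of periodic control to bypass limits of time-invariant control goes back at least to Khargonekar et al. (1985).

Let $\mathcal N=\bigcap_{j<d}\ker(\bar A\Lambda^j)$, and let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. Since $\mathcal N$ is $\Lambda$-invariant, $\Pi\Lambda=\Pi\Lambda\Pi$. Also $\bar A=\bar A\Pi$. Because $\Pi\Lambda^d$ vanishes on $\mathcal N$ and $(\Lambda,B)$ is controllable, there are matrices $\mathcal O,E_0,\dots,E_{d-1}$ with

$$\mathcal O(\bar Ax,\bar A\Lambda x,\dots,\bar A\Lambda^{d-1}x)=\Pi\Lambda^dx,\qquad 
\Lambda^d+\sum_{j<d}\Lambda^{d-1-j}BE_j=0. \tag{3.3}$$

Choose a radius $r$ at which all balls have the same size, and a period $T\ge r+2d$. Let $\hat z^i_s$ be the average of $z^j_s$ over the ball of radius $r$ around $i$. At each time $t=T,2T,\dots$, agent $i$ computes

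$$\xi^i=\Pi\Lambda^r\mathcal O(\hat z^i_{t-r-d},\dots,\hat z^i_{t-r-1})$$

and applies $v^i_{t+j}=E_j\xi^i$ for $0\le j<d$. At all other times $v^i=0$. This policy is admissible, and for $r=0$ it sends no messages.

## 4. Theoretical Results and Analysis

If $\gamma\rho^2<1$, the silent policy $v=0$ already has loss $O(1/n)$, by (A.1) and (A.2) below. We therefore impose the following condition throughout.

**Condition 4.1.** $\gamma\rho^2>1$.

Let $\kappa+1$ be the size of the largest Jordan block of $\Lambda$ with an eigenvalue of modulus $\rho$. Put $\nu_t=(t+1)^\kappa\rho^t$, so that $c\nu_t\le\|\Lambda^t\|\le C\nu_t$. Define

$$\tau=\min\{t:\nu_t^2\ge n\},\qquad 
\psi(T)=\begin{cases}\gamma^T,&\gamma<1,\\ 1/T,&\gamma=1,\end{cases}\qquad 
\beta(g)=1-\frac{\log(\gamma\rho^2)}{\log\max\{g,\rho^2\}} .$$

**Theorem 4.2 (Above the threshold).**

(a) If $g\ge\rho^2$ and $b(r)\le b_0g^r$ for all $r$, then $\Delta(\mathcal G)=\tilde\Omega(n^{-\beta(g)})$.

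(b) If $g>\rho^2$ and $W$ satisfies (3.2), then Algorithm 1 has $J-J^*=\tilde O(n^{-\beta(g)})$.

*Proof.* The proof is in Appendix C.4. □

**Theorem 4.3 (Below the threshold).** Suppose $1\le g<\rho^2$ and $b(r)\le b_0g^r$ for all $r$. Let $\mathcal G_0$ be the graph with no edges.

(a) We have $c\,\psi(\tau)\le\Delta(\mathcal G)\le\Delta(\mathcal G_0)\le C\,\psi(\tau)$.

(b) If $\gamma=1$, every admissible LTI policy has $J-J^*\ge c$.

*Proof.* The proof is in Appendix C.5. □

**Corollary 4.4 (The best network of a given degree).** Fix an integer $g\ge2$. As $n\to\infty$ with $n(g+1)$ even,

$$\min_{\mathcal G:\ \text{all degrees}\,\le\, g+1}\Delta(\mathcal G)=\tilde\Theta\big(n^{-\beta(g)}\big).$$

*Proof.* These graphs have $b(r)\le3g^r$, and $\psi(\tau)=\tilde\Theta(n^{-\beta(\rho^2)})$. The lower bound follows from Theorems 4.2(a) and 4.3(a). For $g\le\rho^2$, the graph $\mathcal G_0$ gives the upper bound. For $g>\rho^2$, apply Theorem 4.2(b) to a Ramanujan graph. One exists because, for each fixed degree at least three, a uniformly random regular graph is Ramanujan with probability bounded away from zero (Huang et al., 2024). □

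For example, take scalar agents with $A=0$, $B=Q=R=\gamma=1$ and $\bar A=3/2$, so that $\rho^2=2.25$. Every network of degree three has loss $\Theta(1/\log n)$, and LTI policies on it lose a constant. With degree four, Algorithm 1 on a Ramanujan graph loses $\tilde\Theta(n^{-0.26\ldots})$, and no network of that degree has a better exponent.

The four topologies tested by Liu et al. (2020) split into two classes. Complete graphs and, with high probability, dense random graphs have bounded diameter. Their loss is $\Theta(1/n)$, by Lemma A.1 and Lemma C.4 with $r$ equal to the diameter. Circles and grids fall under Theorem 4.3 for every $\rho>1$. This remains true with any fixed number of communication rounds per step, since a fixed power of such a graph still has polynomial growth.

The last result needs no degree bound.

**Theorem 4.5 (Arbitrary degrees).** Let $\gamma=1$ and $V=\max_{r\ge0}b(r)\rho^{-2r}$. Every graph satisfies $\Delta(\mathcal G)=\tilde\Omega(1/V)$. If $\mathcal G$ is vertex-transitive, then $\Delta(\mathcal G)=\tilde O(V^{-1/2})$, and also $\Delta(\mathcal G)=\tilde O(\rho^{2r}/b(r))$ for every $r$ with $b(r)\rho^{2r}\le n$.

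*Proof.* The proof is in Appendix C.6. □

Thus a family of vertex-transitive networks has polynomially small loss if and only if $V$ is polynomially large. The exponent is exact whenever a maximizing radius satisfies $b(r)\rho^{2r}\le n$.

## 5. Conclusion

The value of a bounded-degree network to a mean-field team is decided by comparing its growth rate with $\rho^2$. Below this threshold, no protocol changes the order of the loss. Above it, linear gossip on a Ramanujan graph attains the best exponent available to any policy on any network of the same degree. We have not determined the logarithmic factors in Theorem 4.2, the marginal case $\gamma\rho^2=1$, or the exact exponent for every graph in Theorem 4.5.

## Appendix A. The Cost Gap with Reparametrized Controls

Suppose $\sqrt\gamma H$ has spectral radius less than one and $\xi_{t+1}=H\xi_t+r_t$. Young's convolution inequality, applied to $\gamma^{t/2}\xi_t$, gives

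$$\langle|\xi|^2\rangle\le C\big(\mathbb E|\xi_0|^2+\langle|r|^2\rangle\big). \tag{A.1}$$

Let $P,\bar P$ be the Riccati solutions associated with $M,N$, and write $R_P=R+\gamma B^\top PB$. Define

$$\mathcal E_t=\frac1n\sum_i|v^i_t-\bar v_t|^2_{R_P}+|\bar v_t-L\bar x_t|^2_{R_{\bar P}},\qquad 
q_t=\frac1n+|\bar x_t|^2+\frac1n\sum_i|v^i_t|^2 .$$

**Lemma A.1.** Every nonanticipative policy satisfies

$$J-J^*=\langle\mathcal E\rangle. \tag{A.2}$$

Under Condition 4.1, every admissible policy satisfies $c\langle q\rangle\le J-J^*\le C\langle q\rangle$.

*Proof.* We may assume that all controls have finite second moments, since otherwise $J$, $\langle\mathcal E\rangle$ and $\langle q\rangle$ are all infinite. Put $Y_t=\frac1n\sum_i|x^i_t-\bar x_t|_P^2+|\bar x_t|_{\bar P}^2$ and $j_0=\operatorname{tr}((1-\frac1n)P+\frac1n\bar P)$. Completing the squares for the deviations and for the mean gives

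$$\mathbb E\ell_t+\gamma\,\mathbb EY_{t+1}-\mathbb EY_t=\mathbb E\mathcal E_t+\gamma j_0 .$$

Summing with weights $\gamma^t$ yields $J\le J_0+\langle\mathcal E\rangle$, where $J_0=(1-\gamma)\mathbb EY_0+\gamma j_0$.

For the reverse inequality, suppose $J<\infty$ and note that $Y_t\le C\ell_t$. If $\gamma<1$, the terminal term $\gamma^T\mathbb EY_T$ tends to zero. If $\gamma=1$, fix $\epsilon\in(0,1)$. For each large $T$ there is $T'\in[T,(1+\epsilon)T]$ with $\mathbb EY_{T'}\le C(J+1)/\epsilon$. Summing up to $T'$ gives $J_0+\langle\mathcal E\rangle\le(1+\epsilon)J$. Hence $J=J_0+\langle\mathcal E\rangle$ in both cases. The choice $v^i=L\bar x$ shows that $J_0=J^*$.

Clearly $\mathcal E_t\le Cq_t$. For the lower bound, note that $\mathcal E_t\ge\frac cn\sum_i|v^i_t-L\bar x_t|^2$. An admissible $v^i_t$ does not depend on $w^j_{t-1}$ for $j\ne i$. So for $t\ge1$, each summand has expectation at least $\|L\|^2(n-1)/n^2$. Condition 4.1 forces $L\neq0$, and thus $\langle\mathcal E\rangle\ge c/n$.

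Finally, apply (A.1) to $\bar x_{t+1}=\bar F\bar x_t+B(\bar v_t-L\bar x_t)+\bar w_t$. This gives $\langle|\bar x|^2\rangle\le C\langle\mathcal E\rangle$, and hence $\langle q\rangle\le C\langle\mathcal E\rangle$. □

## Appendix B. Proof Sketch

**Response of the population.** We run two copies of the system from a common past. Their mean states separate by about $n^{-1/2}$ in one step, and $\Lambda$ amplifies the difference. Lemma C.1 bounds the difference between their mean controls in terms of the control energy spent and the information that has reached a single agent. It is a Cramér–Rao type inequality that holds along sample paths, with no regularity assumption on the policy.

**Growth of the separation.** When this response is weak, the two copies keep separating and one of them pays a large state cost. Lemma C.2 makes this precise for any graph. For average cost below the threshold, the cone estimate of Lemma C.3 removes the logarithmic slack.

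## Appendix C. Detailed Proof of Main Results

### C.1 Main Lemma for the Response of the Population

Fix an admissible policy and a time $t_0$. Consider two copies of the system that share the seed, the initial states and the noises before $t_0$, and have independent noises from $t_0$ on. Count time from $t_0$, mark the second copy with a prime, and set

$$\delta_t=\bar x_t-\bar x_t',\qquad f_t=\bar v_t-\bar v'_t,\qquad \eta_t=\bar w_t-\bar w'_t,\qquad \hat q_t=q_t+q'_t .$$

The $\eta_t$ are independent $N(0,2I_d/n)$ vectors. We have $\delta_0=0$, $f_0=0$ and

$$\delta_{t+1}=\Lambda\delta_t+Bf_t+\eta_t,\qquad |\delta_t|^2\le2\hat q_t. \tag{C.1}$$

**Lemma C.1.** Let $T\le n$. With probability at least $1-1/n$, either $\max_{t\le T}\hat q_t>1$, or for all $t\le T$,

$$|f_t|^2\le C\hat q_t\Big(\sum_{s<t}b(t-s)|\delta_s|^2+\frac{t\,b(t)\log n}{n}\Big). \tag{C.2}$$

We use the following inequality of Finner (1992). Suppose nonnegative functions $G_i$ depend on subsets of a finite family of independent variables, and each variable belongs to at most $k$ of the subsets. Then $\mathbb E\prod_iG_i\le\prod_i(\mathbb EG_i^k)^{1/k}$. The proof also borrows self-normalization from de la Peña (1999), the change of measure of Chapman and Robbins (1951), and discretization as in two-part coding (Barron and Cover, 1991).

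*Proof.* Condition on everything the copies share, and fix $1\le t\le T$. Let

$$S_i=\{(j,s):\ 0\le s\le t-1-\operatorname{dist}(i,j)\}.$$

By induction from (2.2), (3.1) and the triangle inequality, $v^i_t$ is a Borel function of $(z^j_s)_{(j,s)\in S_i}$. It is the same function in both copies. Each $S_i$ contains at most $b(t-s)$ pairs with time index $s$, and each pair lies in at most $k=b(t)$ of the sets $S_i$.

*Step 1: deterministic mean paths.* For $\mu=(\mu_0,\dots,\mu_{t-1})$, let $\mathbb P_\mu$ be the law under which the $z^j_s$ are independent $N(\mu_s,I_d)$ vectors. Write $\mathbb E_{\mu,\mu'}$ for expectation when $(z,z')$ has law $\mathbb P_\mu\otimes\mathbb P_{\mu'}$. For $a\in\mathbb R^m$, define

$$Y_i=a^\top(v^i_t-v'^i_t)-\tfrac12|a|^2\big(|v^i_t|^2+|v'^i_t|^2\big),\qquad 
\Xi=\sum_{s<t}b(t-s)|\mu_s-\mu'_s|^2 .$$

When $\mu'=\mu$, the two controls are independent and identically distributed. With $y=a^\top v^i_t$, the arithmetic–geometric mean inequality gives

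$$\mathbb E_{\mu,\mu}e^{Y_i}\le\mathbb E_\mu e^{y-y^2/2}\;\mathbb E_\mu e^{-y-y^2/2}\le\big(\mathbb E_\mu [e^{-y^2/2}\cosh y]\big)^2\le1 .$$

On the coordinates in $S_i$, the likelihood ratio of $\mathbb P_{\mu'}$ to $\mathbb P_\mu$ has second moment at most $e^{\Xi}$. By Cauchy–Schwarz, $\mathbb E_{\mu,\mu'}e^{Y_i/2}\le e^{\Xi/2}$. Finner's inequality then gives $\mathbb E_{\mu,\mu'}\exp(\sum_iY_i/(2k))\le\exp(n\Xi/(2k))$. Hence, for any $\lambda>0$, the event

$$\frac1n\sum_iY_i>\Xi+\frac{2k\lambda}n \tag{C.3}$$

has probability at most $e^{-\lambda}$ under $\mathbb P_\mu\otimes\mathbb P_{\mu'}$.

*Step 2: the true law.* In the closed loop, $(z_s)_{s<t}$ has density $\prod_{s,j}\varphi(z^j_s-\bar A\bar x_s)$. Here $\varphi$ is the standard Gaussian density, and $\bar x_s$ is a function of the earlier $z$'s. Round each $\bar z_s$ to a nearest point $\mu_s\in n^{-1/2}\mathbb Z^d$, breaking ties by a fixed rule. The empirical mean minimizes the sum of squared distances, so

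$$\sum_j|z^j_s-\mu_s|^2\le\sum_j|z^j_s-\bar z_s|^2+\frac d4\le\sum_j|z^j_s-\bar A\bar x_s|^2+\frac d4 .$$

Thus, on the set where the rounded path equals a given $\mu$, the true density is at most $e^{dt/8}$ times the density of $\mathbb P_\mu$. This holds however the agents signal through $\bar x$.

Let $\mathcal M$ be the set of lattice points of norm at most $\|\bar A\|+1$. For large $n$, $e^{d/8}|\mathcal M|\le n^d$. Let $a$ range over the signed coordinate vectors multiplied by powers of two in $[n^{-1},n^2]$. There are at most $n$ such vectors.

Take $\lambda=(2dt+4)\log n$. Consider the event that both rounded paths lie in $\mathcal M^t$ and that (C.3) holds for these paths and some $a$. The copies are conditionally independent, so a union bound shows that its true probability is at most $n^{2dt+1}e^{-\lambda}=n^{-3}$.

Discard these events for all $t\le T$. Also discard the event that $|\bar w_s|^2$ or $|\bar w'_s|^2$ exceeds $8d\log n/n$ for some $s<T$, which has probability at most $4dn^{-3}$. The total discarded probability is below $1/n$.

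*Step 3: choice of $a$.* On the remaining event, suppose $\max_{s\le T}\hat q_s\le1$. Then $|\bar x_s|,|\bar x'_s|\le1$, so both rounded paths lie in $\mathcal M^t$. With $X=\Xi+2k\lambda/n$, every allowed $a$ satisfies

$$a^\top f_t\le\tfrac12|a|^2\hat q_t+X .$$

We have $n^{-1}\le X\le n^3$ and $n^{-1}\le\hat q_t\le1$. So we may choose $|a|$ between $\frac12\sqrt{X/\hat q_t}$ and $\sqrt{X/\hat q_t}$. Each coordinate of $f_t$ is then at most $\frac52\sqrt{\hat q_tX}$ in absolute value. Since $|\mu_s-\mu'_s|^2\le C(|\delta_s|^2+\log n/n)$, this proves (C.2). □

### C.2 Lemmas for the Growth of the Separation

**Lemma C.2.** For $2\le T\le n$, define

$$V_s=\sum_{r=1}^sb(r)\rho^{-2r}+s\,b(s)\rho^{-2s}\log n,\qquad 
U=\sum_{s<T}\gamma^{T-s}(T-s)^{2\kappa}V_s .$$

Then every graph satisfies $\Delta(\mathcal G)\ge c\,\psi(T)\min\{1,\ \nu_T^2/n,\ 1/U\}$.

*Proof.* Let $\phi_t=\sum_{s<t}\Lambda^{t-1-s}\eta_s$ be the uncontrolled separation. We have $|\phi_t|\le C\nu_t\sum_s\rho^{-s}|\eta_s|$. Also, $\phi_T$ is Gaussian with variance at least $2\|\Lambda^{T-1}\|^2/n$ in some direction. So there are constants $C_1,c_1$ such that each of the events

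$$\max_{t\le T}\sqrt n|\phi_t|/\nu_t\le C_1,\qquad \sqrt n|\phi_T|\ge c_1\nu_T$$

has probability at least $0.9$. We work on their intersection with the event of Lemma C.1, which has probability at least $1/2$.

Put $X=\sum_{t\le T}\gamma^{t-T}\hat q_t$ and $a=\max_{t\le T}\sqrt n|\delta_t|/\nu_t$. Suppose $X\le1$, so that (C.2) applies. Since $\nu_{s-r}\le\rho^{-r}\nu_s$ and $\nu_s\ge\rho^s$, it gives

$$\sqrt n|f_s|\le C(a+1)\nu_s\sqrt{\hat q_sV_s}.$$

For $s<t\le T$ we have $\nu_{t-1-s}\nu_s\le(T-s)^\kappa\nu_t$. By (C.1) and Cauchy–Schwarz,

$$\sqrt n|\delta_t-\phi_t|\le C(a+1)\nu_t\sum_{s<T}(T-s)^\kappa\sqrt{\hat q_sV_s}\le C(a+1)\nu_t\sqrt{XU}.$$

If $XU$ is below a small constant, this first gives $a+1\le2(C_1+1)$, and then $\sqrt n|\delta_T|\ge c_1\nu_T/2$. In that case $X\ge\hat q_T\ge c\nu_T^2/n$.

So with probability at least $1/2$, we have $X\ge c\min\{1,\nu_T^2/n,1/U\}$. Both copies have the law of the original system. In the original time index,

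$$\sum_{t=0}^T\gamma^t\,\mathbb Eq_{t_0+t}\ge c\,\gamma^T\min\{1,\nu_T^2/n,1/U\}.$$

Take $t_0=0$ if $\gamma<1$, and average over $t_0$ if $\gamma=1$. Lemma A.1 completes the proof. □

Let $E_+\subseteq\mathbb R^d$ be the spectral subspace of $\Lambda$ for the eigenvalues of modulus $\rho$. Let $E_-$ be the complementary spectral subspace.

**Lemma C.3.** Let $1\le g<\rho^2$. There are constants $\sigma>\sqrt g$, $\theta>0$ and $C_0$, and norms $|\xi|_\pm\le\frac12C_0|\xi|$ of the $E_\pm$-components of $\xi$, with the following property. If $\xi_{t+1}=\Lambda\xi_t+r_t$ and

$$h_t=\sum_{s<t}g^{(t-s)/2}|\xi_s|,\qquad \Psi_t=|\xi_t|_+-|\xi_t|_--h_t,$$

then

$$\Psi_{t+1}\ge\sigma\Psi_t+\theta(h_t+|\xi_t|)-C_0|r_t|. \tag{C.4}$$

The same holds for random vectors when each norm is replaced by its root mean square.

*Proof.* Choose $\sigma,\theta$ so that $\sigma+\theta<\rho$, while $\sigma-\theta$ exceeds both $\sqrt g$ and the spectral radius of $\Lambda$ on $E_-$. Take adapted norms with $|\Lambda\xi|_+\ge(\sigma+\theta)|\xi|_+$ and $|\Lambda\xi|_-\le(\sigma-\theta)|\xi|_-$. Scale them so that $\theta(|\xi|_++|\xi|_-)\ge(\sqrt g+\theta)|\xi|$, and then choose $C_0$. Since $h_{t+1}=\sqrt g(h_t+|\xi_t|)$,

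$$\Psi_{t+1}\ge\sigma\Psi_t+\theta(|\xi_t|_++|\xi_t|_-+h_t)-\sqrt g|\xi_t|-C_0|r_t|,$$

which implies (C.4). Each inequality used passes to root mean squares by Minkowski's inequality. □

### C.3 Cost of the Pulse Policy

**Lemma C.4.** The pulse policy satisfies $J-J^*\le C\psi(T)\Gamma$, where $\Gamma=\nu_r^2\big(1/b(r)+\nu_T^2/n\big)$.

*Proof.* In this proof, $O(\cdot)$ bounds the root mean square of a random vector. Let $t$ be a positive multiple of $T$, and put $s=t-r-d$. We have $v=0$ on $[s,t)$, so $\bar z_{s+j}=\bar A\Lambda^j\bar x_s+O(n^{-1/2})$ for $j<d$. Since all balls have the same size, the average of $\hat z^i$ over agents is exactly $\bar z$. By (3.3),

$$\bar\xi=\Pi\Lambda^{r+d}\bar x_s+O(\nu_r/\sqrt n)=\Pi\bar x_t+O(\nu_r/\sqrt n).$$

The difference $\hat z^i-\bar z$ consists only of noise, so $\xi^i-\bar\xi=O(\nu_r/\sqrt{b(r)})$. Using (3.3) again,

$$\Pi\bar x_{t+d}=\Pi\Lambda^d(\Pi\bar x_t-\bar\xi)+O(n^{-1/2})=O(\nu_r/\sqrt n).$$

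It follows that for $d\le j\le T$,

$$\mathbb E|\Pi\bar x_{t+j}|^2\le C\nu_r^2\nu_j^2/n\le C\rho^{-2(T-j)}\Gamma .$$

This bound also holds for $t=0$ and $0\le j\le T$. During each pulse, $\mathbb E|v^i|^2$ and $\mathbb E|\Pi\bar x|^2$ are therefore at most $C\Gamma$. Summing geometric series, with $\gamma\rho^2>1$, gives

$$\Big\langle|\Pi\bar x|^2+\frac1n\sum_i|v^i|^2\Big\rangle\le C\psi(T)\Gamma .$$

Now apply (A.1) to $\bar x_{t+1}=F\bar x_t+B\bar v_t+\bar A\Pi\bar x_t+\bar w_t$. Since $1/n\le C\psi(T)\Gamma$, we obtain $\langle q\rangle\le C\psi(T)\Gamma$. Lemma A.1 concludes. □

### C.4 Proof of Theorem 4.2

**Part (a).** Apply Lemma C.2 with $T=\lceil\log_gn\rceil$. For $s<T$ we have $V_s\le C(g/\rho^2)^T\log^2n$, so $U=\tilde O(n\rho^{-2T})$. Also $\rho^{2T}/n\le g$. Hence

$$\Delta(\mathcal G)=\tilde\Omega\big((\gamma\rho^2)^T/n\big)=\tilde\Omega(n^{-\beta(g)}).$$

**Part (b).** Set $z_{-1}=w_{-1}=x_0$, and let all other variables vanish at negative times. We bound the two terms of $\mathcal E_t$ separately.

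*The mean term.* Averaging Algorithm 1 over agents gives $\bar\chi_t=\bar\zeta_t$ and $\bar\zeta_{t+1}=\mathsf A\bar\zeta_t+\mathsf B\bar z_t$. By (3.1) and induction, $\bar\zeta_t=(\bar x_t,\bar w_{t-1},\dots,\bar w_{t-D})$. Thus $\bar v_t=L\hat x_t$, where

$$\hat x_t=\bar x_t-\sum_{k=1}^D\Lambda^{k-1}\bar w_{t-k},\qquad \hat x_{t+1}=\bar F\hat x_t+\Lambda^D\bar w_{t-D}. \tag{C.5}$$

So $\mathbb E|\bar v_t-L\bar x_t|^2\le C\nu^2_{\min(t,D)}/n$. By Condition 4.1,

$$\langle|\bar v-L\bar x|^2\rangle\le C\gamma^D\nu_D^2/n. \tag{C.6}$$

*The impulse response.* Let $\mathsf K_k=\mathsf C\mathsf A^k\mathsf B$, so that $\bar v_t=\sum_k\mathsf K_k\bar z_{t-1-k}$. Write $s$ for the one-step delay. Equations (C.5) and $\bar z=\bar w+\bar A\bar x$ give $\bar z=\mathsf S(s)\bar w$, where

$$\mathsf S(s)=(I-sF)(I-s\Lambda)^{-1}+s^{D+1}\bar A\big[(I-s\bar F)^{-1}-(I-s\Lambda)^{-1}\big]\Lambda^D .$$

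These relations hold for every input sequence $\bar w$. As power series, therefore,

$$\sum_k\mathsf K_ks^k=s^DL(I-s\bar F)^{-1}\Lambda^D\,\mathsf S(s)^{-1}. \tag{C.7}$$

In particular, $\mathsf K_k=0$ for $k<D$.

Put $\varsigma=\rho D^{(2\kappa+2)/D}$. On the complex disk $|s|\le1/\varsigma$,

$$\|(I-s\Lambda)^{-1}\|\le C\sum_t\nu_t\varsigma^{-t}\le CD^{\kappa+1},\qquad |s|^D\|\Lambda^D\|\le CD^{-\kappa-2}.$$

The spectral radii of $F$ and $\bar F$ are below $\gamma^{-1/2}<\rho$, so $(I-sF)^{-1}$ and $(I-s\bar F)^{-1}$ are uniformly bounded on this disk. The first term of $\mathsf S$ thus has a uniformly bounded inverse, and the second is $O(1/D)$. It follows that (C.7) is analytic and bounded by $C$ on the disk. Cauchy's estimate gives $\|\mathsf K_k\|\le C\varsigma^k$.

*The disagreement term.* Define polynomials by $p_{-1}=p_0=1$ and $p_{k+1}(y)=(1+\frac1g)yp_k(y)-\frac1gp_{k-1}(y)$. Induction in Algorithm 1 gives

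$$\zeta^i_t=\sum_{k=0}^t\mathsf A^k\mathsf B\sum_jp_k(W)_{ij}\,z^j_{t-1-k},$$

and the same formula for $\chi^i_t$ with $p_{k-1}$ in place of $p_k$. We have $p_k(1)=1$. If $\mathsf U_k$ denotes the Chebyshev polynomial of the second kind, the recursion shows that

$$p_k\Big(\frac{2\sqrt g}{g+1}\,y\Big)=g^{-k/2}\big(\mathsf U_k(y)-g^{-1/2}\mathsf U_{k-1}(y)\big).$$

Since $|\mathsf U_k|\le k+1$ on $[-1,1]$, (3.2) implies $\|p_k(W)-\mathbf 1\mathbf 1^\top/n\|\le(2k+1)g^{-k/2}$.

The matrix $p_k(W)-\mathbf 1\mathbf 1^\top/n$ annihilates the common term $\bar A\bar x$ in $z$. Hence

$$v^i_t-\bar v_t=\sum_{k=D}^t\mathsf K_k\sum_j\big(p_k(W)_{ij}-\tfrac1n\big)w^j_{t-1-k}.$$

This vanishes for $t<D$. The summands for different $k$ are independent and centered, and $\varsigma^2/g\to\rho^2/g<1$. Therefore

$$\Big\langle\frac1n\sum_i|v^i-\bar v|^2\Big\rangle\le C\gamma^D\sum_{k\ge D}k^2(\varsigma^2/g)^k\le CD^{4\kappa+6}\,\frac{(\gamma\rho^2)^D}{n}.$$

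Together with (C.6) and (A.2), this gives $J-J^*=\tilde O(n^{-\beta(g)})$. □

### C.5 Proof of Theorem 4.3

**Part (a), upper bound.** Adding edges enlarges the admissible class, so $\Delta(\mathcal G)\le\Delta(\mathcal G_0)$. Apply Lemma C.4 with $r=0$ and $T=\tau$, noting that $\nu_\tau^2\le Cn$.

**Part (a), lower bound for $\gamma<1$.** Apply Lemma C.2 with $T=\tau=\Theta(\log n)$. Here $V_s\le C(1+s(g/\rho^2)^s\log n)$, so

$$U\le C+C\tau^{2\kappa+2}\max\{\gamma,g/\rho^2\}^{\tau}\log n\le C .$$

Since $\nu_\tau^2\ge n$, the claim follows.

**Part (a), lower bound for $\gamma=1$.** Apply Lemma C.3 to $\xi_t=\delta_t$. Put

$$\vartheta=\frac{\sqrt g}{\sigma}<1,\qquad T=1+\Big\lceil\frac{\log n}{2\log\sigma}\Big\rceil,\qquad 
X=\sum_{t\le T}(1+\vartheta^t\log n)\,\hat q_t .$$

Suppose the event of Lemma C.1 holds and $X\le\epsilon$, where $\epsilon$ is a small constant. By (C.2),

$$|f_t|\le C\sqrt\epsilon\,h_t+C\sqrt{t\,g^t\hat q_t\log n/n}.$$

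The term $\theta h_t$ in (C.4) absorbs the first summand. Iterating (C.4) from $t=1$ and applying Cauchy–Schwarz gives

$$\sqrt n\,\sigma^{1-T}\Psi_T\ge Z-C\sum_{t<T}\vartheta^t\sqrt{t\,\hat q_t\log n}\ge Z-C\sqrt\epsilon,$$

where

$$Z=\sqrt n\Big(|\eta_0|_+-|\eta_0|_--C_0\sum_{t\ge1}\sigma^{-t}|\eta_t|\Big).$$

The law of $Z$ does not depend on $n$. The contribution of $\eta_0$ is unbounded above and independent of the almost surely finite series. Hence $p=\mathbb P(Z\ge2)$ is a positive constant.

If $Z\ge2$ and $\epsilon$ is small, then $\Psi_T\ge\sigma^{T-1}/\sqrt n\ge1$. This contradicts $\Psi_T\le C_0|\delta_T|\le C_0\sqrt{2\epsilon}$. So $\mathbb P(X>\epsilon)\ge p-1/n$, and for every $t_0$,

$$\sum_{t=0}^T(1+\vartheta^t\log n)\,\mathbb Eq_{t_0+t}\ge c .$$

The weights sum to $O(\log n)$. Averaging over $t_0$ gives $\langle q\rangle\ge c/\log n$, and Lemma A.1 concludes.

**Part (b).** Fix an LTI policy with $\langle q\rangle<\infty$. The closed loop is a time-invariant linear function of independent centered inputs. Setting $x_0=0$ therefore does not increase $\mathbb Eq_t$, and makes it nondecreasing in $t$. After this change, $\mathbb Eq_t$ is bounded for all $t$ by the original value of $\langle q\rangle$.

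Next add $\mu_0=\alpha e/\sqrt n$ to every $w^j_0$. Here $e\in E_+$ is a unit vector and $\alpha$ is a constant chosen below. The shift has length $\alpha$ in $\mathbb R^{nd}$, so by linearity it multiplies $\mathbb Eq_t$ by at most $1+\alpha^2$. It suffices to show that, for a small constant $\epsilon$, the shifted system cannot satisfy $\mathbb Eq_t\le\epsilon^2$ for all $t$. Suppose it does.

Write $\|\cdot\|_2$ for the root mean square, and apply Lemma C.3 in that form to $\xi_t=\bar x_t$. Since $\bar x_1=\mu_0+\bar w_0$, we can fix $\alpha$ so that

$$\Psi_1>\frac{C_0\sqrt{d/n}}{\sigma-1}. \tag{C.8}$$

For $t\ge1$, put $H_t=h_t+\|\bar x_t\|_2$. Then $H_t\ge g^{(t-1)/2}\|\bar x_1\|_2$, where $\|\bar x_1\|_2^2=(\alpha^2+d)/n$.

With $S_i$ as in Lemma C.1, linearity gives $v^i_t=\Phi^i(w_{S_i}+\mu_{S_i})$ for a deterministic matrix $\Phi^i$. Here $w$ is the unshifted noise. The $(j,s)$ entry of $\mu_{S_i}$ is $\mu_0$ for $s=0$ and $\bar A\bar x_s$ otherwise. The growth bound gives

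$$\|\mu_{S_i}\|_2\le CH_t,\qquad \sqrt{b(t)/n}\le CH_t .$$

Suppose $\Psi_t\ge0$. Then $H_t\le C\|\bar x_t\|_2\le C\epsilon$, so $\|\mu_{S_i}\|_2\le1/2$. The Frobenius norm of $\Phi^i$ satisfies

$$\|\Phi^i\|_F=\|\Phi^iw_{S_i}\|_2\le\|v^i_t\|_2+\tfrac12\|\Phi^i\|_F,$$

so $\frac1n\sum_i\|\Phi^i\|_F^2\le4\epsilon^2$. Each noise variable enters at most $b(t)$ of the sets $S_i$. Thus

$$\|\bar v_t\|_2\le\frac1n\sum_i\|\Phi^i\|_F\|\mu_{S_i}\|_2+\Big(\frac{b(t)}{n^2}\sum_i\|\Phi^i\|_F^2\Big)^{1/2}\le C\epsilon H_t .$$

For small $\epsilon$, (C.4) now gives $\Psi_{t+1}\ge\sigma\Psi_t-C_0\sqrt{d/n}$. By (C.8) and induction, $\Psi_t$ stays positive and tends to infinity. This contradicts $\Psi_t\le C_0\epsilon$. Hence $\langle q\rangle\ge\epsilon^2/(1+\alpha^2)$, and Lemma A.1 concludes. □

### C.6 Proof of Theorem 4.5

Apply Lemma C.2 with $T=\tau$. Since $V\ge1$ and $V_s\le CV\log^2n$ for $s<\tau$, we obtain $\Delta(\mathcal G)=\tilde\Omega(1/V)$.

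In a vertex-transitive graph, all balls of a given radius have the same size. For $r=O(\log n)$, Lemma C.4 with $T=r+2d$ gives

$$\Delta(\mathcal G)=\tilde O\Big(\frac{\rho^{2r}}{b(r)}+\frac{\rho^{4r}}n\Big). \tag{C.9}$$

If $b(r)\rho^{2r}\le n$, then $r=O(\log n)$ and the first term dominates. This proves the last claim of the theorem.

Finally, let $r_*$ attain the maximum defining $V$. Then $\rho^{2r_*}=b(r_*)/V\le n/V$, so $r_*=O(\log n)$. Take $r=\lceil r_*/2\rceil$. Ball sizes are submultiplicative, so $b(r)^2\ge b(r_*)$. The two terms in (C.9) are then at most $\rho V^{-1/2}$ and $\rho^2/V$, which gives $\Delta(\mathcal G)=\tilde O(V^{-1/2})$. □
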